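\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,pifont,enumerate}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{example}[equation]{Example}
\newtheorem{remark}[equation]{Remark}
\newtheorem{question}[equation]{Question}

\newcommand{\define}[1]{\emph{\textbf{#1}}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\retro}{\mathscr{R}}
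\newcommand{\St}{\mathbf{States}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Ad}{\mathrm{Ad}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\capa}{cap}
\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}

\title{Dilations from retrodiction:\\ which quantum channels come from a joint prior?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classical channel with a prior comes from a joint distribution: one retrodicts the joint variable from the input and then forgets all but the output. We ask when the same is true in Parzygnat and Buscemi's category of faithful states on finite-dimensional $C^*$-algebras, with the Petz recovery map as retrodiction. We prove that such a \emph{time-symmetric dilation} exists if and only if the channel shrinks no support, as measured by some pair of faithful tracial states. In particular, every bistochastic channel on a matrix algebra has one, even if it is not factorizable. By contrast, the qubit leakage channel is not even a finite composite of deterministic maps and their retrodictions. These obstructions disappear if the joint system may be infinite dimensional. For channels from a matrix algebra to itself, we show that Gurvits' capacity determines, to within one nat, how close the joint prior can be to the uniform state. For bistochastic channels with uniform prior, the infimum of the entropy deficit of the joint prior is at most half a nat. Both constants are optimal among those that do not depend on the dimension.
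\end{abstract}

\tableofcontents

\section{Dilation versus retrodiction}

Noise is commonly explained as the effect of ignoring part of a larger system. In classical probability, this explanation does not prefer a direction of time. A prior $p_x$ and a channel $\mE_{yx}$ define a joint distribution $\mE_{yx}p_x$. To apply the channel, one infers the pair $(x,y)$ from $x$ and forgets $x$. To apply its Bayesian inverse, one infers the same pair from $y$ and forgets $y$. Thus, two operations account for all classical noise: forgetting, and the retrodiction of forgetting.

Both operations make sense in quantum theory. Forgetting is restriction to a subalgebra of observables. Retrodiction was axiomatized by Parzygnat and Buscemi~\cite{PaBu23} on the category $\St$ of faithful states and state-preserving channels, and they showed that the Petz recovery map~\cite{Pe88} satisfies their axioms. It has since been shown to be the only assignment that does so~\cite{SLB26,BRS26}, and the functor has been extended to von Neumann algebras~\cite{KaPa26}. With retrodiction fixed, one can ask what it generates.

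\begin{itemize}
\item Does every quantum channel with a prior arise by retrodicting the state of a larger system and then forgetting part of that system?
\item If one such step is not enough, do finitely many steps suffice?
\item When the larger system exists, how much must be assumed about it? That is, how close can its prior be to the uniform state?
\end{itemize}

We call a realization as in the first question a \emph{time-symmetric dilation}, and we call the state of the larger system the \emph{joint prior}. Stinespring's theorem does not provide one, since its pure ancilla is not a faithful state. All priors and predictions below are faithful, and all algebras are finite dimensional unless we say otherwise. Our answers are as follows.

\begin{enumerate}
\item A channel $\mE:\cA\to\cB$ has a time-symmetric dilation if and only if there are faithful tracial states with $\tau_{\cA}(\supp a)\le\tau_{\cB}(\supp\mE(a))$ for all $a\ge0$ (Theorem~\ref{thm:exist}). With an infinite-dimensional joint system, no condition is needed (Proposition~\ref{prop:infinite}).
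\item If all intermediate systems are matrix algebras, several steps achieve no more than one. With hybrid classical/quantum intermediate systems they achieve more, but they never produce the qubit leakage channel (Proposition~\ref{prop:matrix} and Theorem~\ref{thm:leak}).
\item Let $\mE$ be a channel on the $n\times n$ matrices with prior $\alpha$, and let $\omega$ denote the uniform state of any matrix algebra. Taking the infimum over joint priors $\sigma$ on matrix algebras,
\[
\kappa(\mE)\le\inf_\sigma D(\omega\|\sigma)-D(\omega\|\alpha)\le\kappa(\mE)+1,
\qquad
\kappa(\mE):=\sup_{\rho}\big[D(\omega\|\mE(\rho))-D(\omega\|\rho)\big].
\]
If $\mE$ is bistochastic and $\alpha=\omega$, then also $\inf_\sigma D(\sigma\|\omega)\le\frac12$. Neither $1$ nor $\frac12$ can be replaced by a smaller constant valid for all $n$ (Theorems~\ref{thm:onenat} and~\ref{thm:halfnat}).
\end{enumerate}

We now place these three answers among earlier results.

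\begin{enumerate}
\item The closest notion is that of a factorizable map, due to Anantharaman-Delaroche~\cite{AD06}. There, both subalgebras must admit state-preserving conditional expectations. This forces the channel to be covariant for the modular flows, and Haagerup and Musat showed that even bistochastic channels can fail to be factorizable~\cite{HaMu11}. Retrodiction is defined for every subalgebra, so we impose no such requirement. A different question, namely when the Petz map is obtained by running a unitary dilation backwards, is studied in~\cite{AZBS23,SKS25}. Our criterion is a weighted form of Gurvits' rank non-decreasing property~\cite{Gu04}, or equivalently King's semistability for some choice of weights~\cite{Ki94}. Its sufficiency rests on the theory of non-commutative rank~\cite{GGOW20,DeMa17}.
\item Dagger categories in which every morphism is a span of coisometries are studied in~\cite{DHLPS25}, with classical probability as a main example. Our spans consist of deterministic morphisms, which need not be coisometries in $\St$.
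\item The quantity $e^{-n\kappa(\mE)}$ is Gurvits' capacity~\cite{Gu04}. The lower bound follows from data processing and is close to the argument for~\cite[Theorem~2.18]{GGOW20}. The constant $1$ appears in Mai and Speicher's formula for the Fuglede--Kadison determinant of a matrix-valued semicircular element~\cite{MaSp24}. That determinant is only upper semicontinuous, so their formula does not by itself produce finite matrices. We obtain finite, exactly orthonormal coefficients, and we prove that no choice of coefficients does better in the worst case. The constant $\frac12$ is Page's entropy deficit for half of a large random pure state~\cite{Pa93}.
\end{enumerate}

\section{Time-symmetric dilations as spans}

We use the conventions of~\cite{PaBu23}. An object $(\cA,\alpha)$ of $\St$ is a finite-dimensional $C^*$-algebra with an invertible density operator. A morphism $(\cA,\alpha)\xrightarrow{\mE}(\cB,\beta)$ is a completely positive trace-preserving map with $\mE(\alpha)=\beta$. Its retrodiction is
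\[
\retro_{\alpha,\mE}:=\Ad_{\alpha^{1/2}}\circ\mE^*\circ\Ad_{\beta^{-1/2}},
\]
where $\mE^*$ is the Hilbert--Schmidt adjoint and $\Ad_V(a)=VaV^\dag$. The assignment $\retro$ is compositional, tensorial, and involutive. We write $\M_n$ for the complex $n\times n$ matrices, $B(H)$ for the bounded operators on $H$, and $\supp a$ for the support projection of $a\ge0$. Logarithms are natural.

\begin{definition}
A morphism $\pi$ in $\St$ is \define{deterministic} iff $\pi^*$ is a unital $*$-homomorphism. A \define{time-symmetric dilation} of $(\cA,\alpha)\xrightarrow{\mE}(\cB,\beta)$ is a pair of deterministic morphisms
\[
(\cA,\alpha)\xleftarrow{\ \pi\ }(\cM,\sigma)\xrightarrow{\ \pi'\ }(\cB,\beta)
\qquad\text{such that}\qquad
\mE=\pi'\circ\retro_{\sigma,\pi}.
\]
We call $\cM$ the \define{joint system} and $\sigma$ the \define{joint prior}. A morphism is \define{dilatable} iff it has such a dilation.
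\end{definition}

Partial traces, unitary channels, projective measurements, and classical functions are deterministic. The dilation is time-symmetric because compositionality and involutivity give
\[
\retro_{\alpha,\mE}=\pi\circ\retro_{\sigma,\pi'}.
\]
In words, retrodiction exchanges the two legs and keeps the joint prior. Hence, dilatable morphisms are closed under retrodiction. They are also closed under tensor products by tensoriality, and they include the deterministic morphisms (take $\pi=\id$).

\begin{example}
For a classical morphism $(\C^X,p)\xrightarrow{\mE}(\C^Y,q)$, let $\cM$ be the functions on $\{(x,y):\mE_{yx}>0\}$ and set $\sigma_{(x,y)}=\mE_{yx}p_x$. The two marginalization maps form a time-symmetric dilation.
\end{example}

In general, the copies of $\cA$ and $\cB$ inside $\cM$ need not commute, just as observables at different times need not commute. To describe all dilations, write $\cA=\bigoplus_iB(H_i)$ and $\cB=\bigoplus_jB(L_j)$. For the component $B(H_i)\to B(L_j)$ of $\mE$, fix linearly independent Kraus operators $K_{ji}^k$, with $1\le k\le r_{ji}$. Their span $\cS_{ji}\subseteq\Hom(H_i,L_j)$ is the \define{Kraus space} of that component. Given positive integers $p=(p_i)$ and $q=(q_j)$, set
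\[
H^p:=\bigoplus_iH_i\otimes\C^{p_i},\qquad L^q:=\bigoplus_jL_j\otimes\C^{q_j},
\]
and let $\iota(a):=\bigoplus_ia_i\otimes1$ and $\iota'(b):=\bigoplus_jb_j\otimes1$ be the representations of $\cA$ and $\cB$ on these spaces.

\begin{definition}
For a family $X$ of matrices $X_{ji}^k\in\Hom(\C^{p_i},\C^{q_j})$, let $T_X:H^p\to L^q$ be the operator whose $(j,i)$ block is $\sum_kK_{ji}^k\otimes X_{ji}^k$. The family is a \define{frame} with multiplicities $(p,q)$ iff, for each $(j,i)$, the matrices $X_{ji}^1,\dots,X_{ji}^{r_{ji}}$ are orthonormal for the Hilbert--Schmidt inner product.
\end{definition}

\begin{lemma}
\label{lem:frames}
A morphism $(\cA,\alpha)\xrightarrow{\mE}(\cB,\beta)$ is dilatable if and only if $T_X$ is invertible for some frame $X$. In that case the joint system can be taken to be a matrix algebra. Up to unitary conjugation, the joint priors on matrix algebras are exactly the operators
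\[
\sigma_X:=\iota(\alpha^{1/2})\,T_X^\dag T_X\,\iota(\alpha^{1/2}),
\]
where $X$ is a frame with $T_X$ invertible.
\end{lemma}

\begin{proof}
We first claim that an operator $T:H^p\to L^q$ satisfies
\begin{equation}
\label{eq:T}
\tr\big(b\,\mE(a)\big)=\tr\big(\iota'(b)\,T\,\iota(a)\,T^\dag\big)\qquad\text{for all }a\in\cA,\ b\in\cB
\end{equation}
if and only if $T=T_X$ for a frame $X$. Expand the $(j,i)$ block of $T$ as $\sum_{s,t}T_{ji}^{st}\otimes|s\rangle\langle t|$. Then~\eqref{eq:T} says that the $T_{ji}^{st}$ are Kraus operators for the $(j,i)$ component of $\mE$. By the isometric freedom in Kraus representations, this holds precisely when $T_{ji}^{st}=\sum_k(X_{ji}^k)_{st}K_{ji}^k$ with orthonormal $X_{ji}^k$.

Next, the equation $\mE=\pi'\circ\retro_{\sigma,\pi}$ is equivalent to
\begin{equation}
\label{eq:sigma}
\tr\big(b\,\mE(\alpha^{1/2}a\alpha^{1/2})\big)=\tr\big(\pi'^*(b)\,\sigma^{1/2}\pi^*(a)\,\sigma^{1/2}\big)\qquad\text{for all }a\in\cA,\ b\in\cB.
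\end{equation}
Given a dilation, realize $\cM$ as an algebra of block-diagonal matrices on $\C^N$, with each block occurring once so that the traces agree. The representations $\pi^*$ and $\pi'^*$ are injective because $\alpha$ and $\beta$ are faithful. Hence, there are positive multiplicities and unitaries $U:\C^N\to H^p$ and $V:\C^N\to L^q$ with $\pi^*=\Ad_{U^\dag}\circ\iota$ and $\pi'^*=\Ad_{V^\dag}\circ\iota'$. By~\eqref{eq:sigma}, the invertible operator $T:=V\sigma^{1/2}U^\dag\iota(\alpha^{-1/2})$ satisfies~\eqref{eq:T}. Thus $T=T_X$ for a frame $X$, and $\sigma_X=U\sigma U^\dag$.

Conversely, let $X$ be a frame with $T_X$ invertible. Take the polar decomposition $T_X\iota(\alpha^{1/2})=V\sigma_X^{1/2}$, in which $V$ is unitary. On $\cM:=B(H^p)$, set $\sigma:=\sigma_X$, $\pi^*:=\iota$, and $\pi'^*:=\Ad_{V^\dag}\circ\iota'$. Then~\eqref{eq:T} gives~\eqref{eq:sigma}. The cases $b=1$ and $a=1$ of~\eqref{eq:sigma} give $\pi(\sigma)=\alpha$ and $\pi'(\sigma)=\beta$, and in particular $\tr(\sigma)=1$.
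\end{proof}

Under Leifer's correspondence between channels with priors and bipartite states~\cite{Le06}, Lemma~\ref{lem:frames} asks for a purification whose purifying system can be divided between the two parties so that both reduced states have full rank.

\section{The existence of time-symmetric dilations}

\begin{theorem}
\label{thm:exist}
A morphism $(\cA,\alpha)\xrightarrow{\mE}(\cB,\beta)$ in $\St$ is dilatable if and only if there exist faithful tracial states $\tau_{\cA}$ on $\cA$ and $\tau_{\cB}$ on $\cB$ such that
\begin{equation}
\label{eq:hall}
\tau_{\cA}(\supp a)\le\tau_{\cB}\big(\supp\mE(a)\big)\qquad\text{for all }a\ge0.
\end{equation}
\end{theorem}

The proof uses two tools. The first is a known result on non-commutative rank. It combines the description of the null cone by shrunk subspaces (see~\cite{GGOW20}) with the bound of Derksen and Makam~\cite{DeMa17}.

\begin{theorem}[\cite{GGOW20,DeMa17}]
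\label{thm:ncrank}
Let $\cS\subseteq\M_N$ be a linear subspace such that $\dim(\cS U)\ge\dim U$ for every subspace $U\subseteq\C^N$, where $\cS U$ is the span of the images of $U$. Then $\cS\otimes\M_d$ contains an invertible matrix for every $d\ge N$.
\end{theorem}

The second tool passes from arbitrary families to frames.

\begin{lemma}
\label{lem:max}
Let $m\ge r$ and let $f$ be a complex polynomial in the entries of an $m\times r$ matrix. The maximum of $|f|$ on the operator-norm unit ball is attained at an isometry. Consequently, a nonzero polynomial in several such matrices is nonzero at some tuple of isometries.
\end{lemma}

\begin{proof}
A contraction can be written as $U\,\mathrm{diag}(z)\,W$, where $U$ is an isometry, $W$ is unitary, and $z\in[0,1]^r$. By the maximum principle on the polydisc, $z$ can be replaced by a vector of phases without decreasing $|f|$, and the resulting matrix is an isometry. For the second claim, start from a tuple of contractions at which the polynomial is nonzero and replace one matrix at a time.
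\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Faithful tracial states have the form $\tau_{\cA}(a)=\sum_iw_i\tr(a_i)$ and $\tau_{\cB}(b)=\sum_jv_j\tr(b_j)$ with positive weights. If $a\ge0$ has range $\bigoplus_iV_i$, then $\mE(a)$ has range $\bigoplus_jW_j$, where $W_j:=\sum_i\cS_{ji}V_i$. Up to normalization, the condition in the theorem therefore asks for positive $w$ and $v$ such that
\begin{equation}
\label{eq:weights}
\sum_iw_i\dim H_i=\sum_jv_j\dim L_j
\quad\text{and}\quad
\sum_iw_i\dim V_i\le\sum_jv_j\dim W_j
\end{equation}
for all choices of subspaces $V_i\subseteq H_i$.

Suppose $\mE$ is dilatable, and let $T_X$ be invertible with multiplicities $(p,q)$. Then $\dim H^p=\dim L^q$, and $T_X$ maps $\bigoplus_iV_i\otimes\C^{p_i}$ injectively into $\bigoplus_jW_j\otimes\C^{q_j}$. Hence, $(w,v)=(p,q)$ satisfies~\eqref{eq:weights}.

Conversely, suppose~\eqref{eq:weights} has a positive solution. The dimensions involved take finitely many values, so~\eqref{eq:weights} is a finite homogeneous linear system with integer coefficients. It therefore has a solution $(p,q)$ in positive integers. Set $N:=\dim H^p=\dim L^q$ and
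\[
\cS:=\bigoplus_{j,i}\cS_{ji}\otimes\Hom(\C^{p_i},\C^{q_j})\subseteq\Hom(H^p,L^q).
\]
Given a subspace $U\subseteq H^p$, let $V_i$ be the span of the vectors $(1\otimes\langle t|)\xi_i$, where $\xi=(\xi_i)$ ranges over $U$ and $1\le t\le p_i$. Then $U\subseteq\bigoplus_iV_i\otimes\C^{p_i}$ and $\cS U=\bigoplus_jW_j\otimes\C^{q_j}$. Thus~\eqref{eq:weights} gives $\dim(\cS U)\ge\dim U$.

Fix $d\ge N$. The elements of $\cS\otimes\M_d$ are the operators $T_X$ for arbitrary families $X$ with multiplicities $(dp,dq)$. By Theorem~\ref{thm:ncrank}, the polynomial $X\mapsto\det T_X$ is nonzero. For each $(j,i)$, regard the $X_{ji}^k$ as the columns of a matrix with $d^2p_iq_j\ge N^2\ge r_{ji}$ rows. Lemma~\ref{lem:max} gives a frame with $\det T_X\ne0$, and Lemma~\ref{lem:frames} gives the dilation.
\end{proof}

\begin{corollary}
\label{cor:exist}
The following hold for morphisms in $\St$.
\begin{enumerate}[(a)]
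\item Whether a morphism is dilatable depends only on the channel, and not on the faithful prior.
\item A morphism $\mE:\M_n\to\M_m$ is dilatable if and only if $\frac1n\rank a\le\frac1m\rank\mE(a)$ for all $a\ge0$. If this holds and $m=n$, the joint system can be taken to be $\M_n\otimes\M_d$ for any $d\ge n$.
\item Every bistochastic channel on $\M_n$ and every morphism $\M_2\to\M_2$ is dilatable.
\item Every morphism whose domain or codomain is commutative is dilatable.
\end{enumerate}
\end{corollary}

\begin{proof}
Statement (a) is immediate from~\eqref{eq:hall}. Statement (b) holds because a matrix algebra has only one tracial state, and because one can take $p=q=1$ in the preceding proof when $m=n$.

For (c), if $\mE$ is bistochastic and $P$ is a projection, then $\mE(P)\le1$ has trace $\rank P$, so $\rank\mE(P)\ge\rank P$. For a qubit morphism, nonzero positive operators have nonzero images, and invertible ones have invertible images because $\beta$ is faithful.

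For (d), closure under retrodiction lets us assume $\cA=\C^X$. The function $g(U):=\rank\sum_{x\in U}\mE(\delta_x)$ on subsets of $X$ is increasing and submodular. For an ordering of $X$, consider the increase in $g$ when $x$ is added to its predecessors, and let $w_x$ be the average of this increase over all orderings. Then $w_x>0$, since $x$ may come first. Submodularity gives $\sum_{x\in U}w_x\le g(U)$, with equality for $U=X$. This is~\eqref{eq:weights} with all $v_j=1$.
\end{proof}

\begin{example}
\label{ex:qutrit}
On $\M_3$, let $P=\mathrm{diag}(1,1,0)$ and $Q=\mathrm{diag}(1,0,0)$, and set
\[
\mE(a):=\tr(Pa)\,Q+\tfrac12\tr\big((1-P)a\big)\,(1-Q).
\]
This channel sends faithful states to faithful states. Since $\mE(P)=2Q$ has smaller rank than $P$, it is not dilatable for any prior. Its restriction to the diagonal matrices is dilatable, as every classical morphism is.
\end{example}

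\begin{remark}
On $\M_n$, the criterion can be phrased through retrodiction alone. With $\omega=1/n$, set $\mE_0:=\mE$ and $\mE_{k+1}:=\retro_{\omega,\mE_k}=\mE_k^*\circ\Ad_{\mE_k(1)^{-1/2}}$. Up to taking adjoints, this is the operator Sinkhorn iteration, and Gurvits proved that $\mE_k(1)\to1$ if and only if $\mE$ is rank non-decreasing~\cite[Theorem~4.6]{Gu04}. Thus, $\mE$ is dilatable exactly when repeated retrodiction from the uniform prior makes it asymptotically bistochastic.
\end{remark}

The necessity of~\eqref{eq:hall} came from counting dimensions. We now show that nothing else is at work. The definition of a dilation makes sense for $\cM=B(\ell^2)$ and an injective density operator $\sigma$, with the same formula for $\retro_{\sigma,\pi}$ (cf.~\cite{KaPa26}).

\begin{proposition}
\label{prop:infinite}
Every morphism in $\St$ has a time-symmetric dilation whose joint prior is a faithful normal state on $B(\ell^2)$.
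\end{proposition}

\begin{proof}
Replace every $\C^{p_i}$ and $\C^{q_j}$ by $\ell^2$. Frames of Hilbert--Schmidt operators form a nonempty complete metric space, and each $T_X$ satisfies~\eqref{eq:T}. The last paragraph of the proof of Lemma~\ref{lem:frames} applies whenever $T_X$ and $T_X^\dag$ have dense range. We show that this holds for a generic frame.

Fix $\xi=y\otimes|s\rangle$ with $y\in L_j$, and fix $\epsilon>0$. The frames for which $\xi$ is at distance less than $\epsilon$ from the range of $T_X$ form an open set. To see that this set is dense, first approximate a given frame by one supported on the first $N$ coordinates, using truncation and Gram--Schmidt. Since $\beta$ is faithful, $y=\sum_{i,k}K_{ji}^kh_{ik}$ for some $h_{ik}\in H_i$. For this $j$ and all $i,k$, replace $X_{ji}^k$ by
\[
(1+\delta^2)^{-1/2}\big(X_{ji}^k+\delta\,|s\rangle\langle N+k|\big),
\]
with $\delta>0$ small. The result is a nearby frame whose operator sends $\sum_{i,k}h_{ik}\otimes|N+k\rangle$ to a nonzero multiple of $\xi$.

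The same argument applies to $T_X^\dag$, since trace preservation gives $H_i=\sum_{j,k}(K_{ji}^k)^\dag L_j$. Baire's theorem, applied to countably many $\xi$ and $\epsilon$, completes the proof.
\end{proof}

\section{Composites of dilatable morphisms}

The smallest subcategory of $\St$ that contains the deterministic morphisms and is closed under retrodiction consists of the finite composites of dilatable morphisms. What such composites can do depends on which intermediate systems are allowed.

\begin{proposition}
\label{prop:matrix}
A morphism between matrix algebras is dilatable if and only if it is a finite composite of deterministic morphisms between matrix algebras and their retrodictions. In $\St$ as a whole, dilatable morphisms are not closed under composition.
\end{proposition}

\begin{proof}
One direction of the first claim holds because the joint system can be taken to be a matrix algebra. The other holds because the condition in Corollary~\ref{cor:exist}(b) is preserved by composition.

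For the second claim, consider Example~\ref{ex:qutrit}. Let $\pi_P,\pi_Q:\M_3\to\C^2$ be the measurements $\{P,1-P\}$ and $\{Q,1-Q\}$. The prediction $\beta$ is a combination of $Q$ and $1-Q$, so $\retro_{\beta,\pi_Q}$ sends the two outcomes to $Q$ and $\frac12(1-Q)$. Hence $\mE=\retro_{\beta,\pi_Q}\circ\pi_P$.
\end{proof}

Since a classical bit removes the obstruction in that example, one might expect longer composites to produce every channel. They do not.

\begin{theorem}
\label{thm:leak}
For $0<\gamma<1$, let $\mE:\M_2\to\M_3$ be the \define{leakage channel} with Kraus operators
\[
K_0=|0\rangle\langle0|+\sqrt{1-\gamma}\,|1\rangle\langle1|
\qquad\text{and}\qquad
K_1=\sqrt\gamma\,|2\rangle\langle1|.
\]
For every faithful prior, $\mE$ is a morphism in $\St$ that is not a finite composite of deterministic morphisms and their retrodictions.
\end{theorem}

\begin{proof}
The prediction is faithful because the ranges of $K_0$ and $K_1$ span $\C^3$. We will exhibit a property of $\mE$ that cannot be created by composing with a dilatable morphism.

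For a finite-dimensional space $L$ and a subspace $\cS\subseteq\Hom(\C^2,L)$ with $\cS\,\C^2=L$, set
\[
u(\cS):=\dim\big(\cS|0\rangle\big)
\qquad\text{and}\qquad
t(\cS):=\dim\big\{R\in\Hom(L,\C^2):R\,\cS\subseteq\C1\big\}.
\]
Each $R$ in the last set defines a linear functional on $\cS$, and this functional determines $R$ because $\cS\,\C^2=L$. Hence, there are $R_a$ and $S_b\in\cS$ with $R_aS_b=\delta_{ab}1$ for $1\le a,b\le t(\cS)$. The map $(h_b)\mapsto\sum_bS_bh_b$ is then injective, so
\begin{equation}
\label{eq:tu}
t(\cS)\le u(\cS)\qquad\text{and}\qquad2\,t(\cS)\le\dim L.
\end{equation}

Let $\mF$ be a morphism from $\M_2$ to $\bigoplus_iB(L_i)$, with Kraus spaces $\cS_i$. Its prediction is faithful, so $\cS_i\,\C^2=L_i$. Say that $\mF$ \emph{leaks} iff $t(\cS_i)=u(\cS_i)$ for all $i$ and $2\,t(\cS_i)<\dim L_i$ for some $i$.

For positive multiplicities $p$, set $\cS^p:=\bigoplus_i\cS_i\otimes\C^{p_i}\subseteq\Hom(\C^2,L^p)$. Then $t(\cS^p)=\sum_ip_i\,t(\cS_i)$ and $u(\cS^p)=\sum_ip_i\,u(\cS_i)$. By~\eqref{eq:tu}, whichever $p$ is chosen, $\mF$ leaks if and only if
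\begin{equation}
\label{eq:leaks}
t(\cS^p)=u(\cS^p)\qquad\text{and}\qquad2\,t(\cS^p)<\dim L^p.
\end{equation}

Now suppose that $\mG$ is dilatable and that $\mG\circ\mF$ leaks. Let $\widetilde\cS_j\subseteq\Hom(\C^2,\widetilde L_j)$ be the Kraus spaces of $\mG\circ\mF$, and let $T:L^p\to\widetilde L^q$ be the invertible operator that Lemma~\ref{lem:frames} provides for $\mG$. Products of Kraus operators of $\mG$ and $\mF$ are Kraus operators of $\mG\circ\mF$, so $T\cS^p\subseteq\widetilde\cS^q$. Using the injective maps $R\mapsto RT$ and $T$, we obtain
\[
t(\widetilde\cS^q)\le t(\cS^p)\le u(\cS^p)\le u(\widetilde\cS^q)=t(\widetilde\cS^q).
\]
All these numbers are therefore equal. Since also $\dim L^p=\dim\widetilde L^q$, condition~\eqref{eq:leaks} shows that $\mF$ leaks.

The identity on $\M_2$ does not leak, because $t=1$ and $\dim L=2$. By induction, no finite composite of dilatable morphisms starting at $\M_2$ leaks. For the leakage channel, however, $u=1$. The operator $R=|0\rangle\langle0|+(1-\gamma)^{-1/2}|1\rangle\langle1|$ satisfies $RK_0=1$ and $RK_1=0$, so $t=1$. As $\dim L=3$, this channel leaks.
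\end{proof}

\section{The cost of a joint prior}

In this section, $\mE$ is a morphism from $(\M_n,\alpha)$ to $(\M_n,\beta)$, and joint systems are matrix algebras. We write $\omega$ for the uniform state and $\tau$ for the normalized trace of any matrix algebra, and $D(\rho\|\rho'):=\tr\rho(\log\rho-\log\rho')$. The quantity $D(\omega\|\sigma)$ is finite exactly when $\sigma$ is faithful, so it is suited to a quantitative version of Theorem~\ref{thm:exist}.

\begin{definition}
The \define{cost} of $\mE$ is
\[
C(\mE):=\inf_\sigma D(\omega\|\sigma)-D(\omega\|\alpha),
\]
where $\sigma$ ranges over joint priors on matrix algebras of all sizes, and $\inf\varnothing=\infty$. We compare it with
\[
\kappa(\mE):=\sup_{\rho}\big[D(\omega\|\mE(\rho))-D(\omega\|\rho)\big]=-\frac1n\log\capa(\mE),
\]
where $\rho$ ranges over faithful states and $\capa(\mE):=\inf_{a>0}\det\mE(a)/\det a$ is Gurvits' \define{capacity}.
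\end{definition}

Let $K_1,\dots,K_r$ be linearly independent Kraus operators of $\mE$. An invertible $T_X$ has equal multiplicities $p=q=d$, and it is convenient to rescale frames by $\sqrt d$. A \define{normalized frame} is a tuple $Y\in\M_d^r$ with $\tau(Y_k^\dag Y_l)=\delta_{kl}$. By Lemma~\ref{lem:frames}, the joint priors are the invertible operators of the form
\begin{equation}
\label{eq:joint}
\sigma=\frac1d\,(\alpha^{1/2}\otimes1)\,T_Y^\dag T_Y\,(\alpha^{1/2}\otimes1),
\qquad T_Y=\sum_kK_k\otimes Y_k.
\end{equation}

\begin{theorem}
\label{thm:onenat}
For every morphism $(\M_n,\alpha)\xrightarrow{\mE}(\M_n,\beta)$, the cost is independent of $\alpha$ and satisfies
\[
\kappa(\mE)\le C(\mE)\le\kappa(\mE)+1.
\]
Moreover, there is a sequence of bistochastic channels on matrix algebras for which $\kappa=0$ and $C\to1$.
\end{theorem}

\begin{proof}
On $\M_N$, one has $D(\omega\|\sigma)=-\frac1N\log\det(N\sigma)$. Hence,~\eqref{eq:joint} gives
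\begin{equation}
\label{eq:cost}
C(\mE)=-\sup_{d,Y}\frac1{nd}\log|\det T_Y|^2,
\end{equation}
where the supremum is over normalized frames of all sizes. This does not involve $\alpha$.

Up to a unitary, the leg $\pi'$ is a partial trace, so $\pi'(\omega)=\omega$. Data processing gives $D(\omega\|\sigma)\ge D(\omega\|\mE(\alpha))$, and therefore $C(\mE)\ge D(\omega\|\mE(\alpha))-D(\omega\|\alpha)$. Since the left-hand side is independent of $\alpha$, we may take the supremum over $\alpha$, which proves the lower bound.

The upper bound is proved in Appendix~\ref{app:det}. Every bistochastic channel has $\kappa=0$ by data processing, and the sequence with $C\to1$ is constructed in Appendix~\ref{app:sharp}.
\end{proof}

Thus, up to one nat, data processing is the only constraint on the cost. The gap does not grow with the dimension, so it vanishes per copy for many independent uses of the channel. This identifies the capacity with an exact rate.

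\begin{corollary}
\label{cor:rate}
For every morphism $\mE$ from $\M_n$ to $\M_n$ and every $k\ge1$,
\[
k\,\kappa(\mE)\le C(\mE^{\otimes k})\le k\,\kappa(\mE)+1.
\]
In particular, $\lim_{k\to\infty}\frac1kC(\mE^{\otimes k})=-\frac1n\log\capa(\mE)$.
\end{corollary}

\begin{proof}
It suffices to know that $\kappa$ is additive under tensor products. This is known (cf.~\cite{GGOW20}), and we include a short argument. Product states give superadditivity. Since $\kappa$ is subadditive under composition, the reverse inequality follows from $\kappa(\id_m\otimes\mE)\le\kappa(\mE)$, i.e., from
\[
\det\big((\id_m\otimes\mE)(a)\big)\ge\capa(\mE)^m\det a\qquad\text{for all }a>0.
\]
Let $a'$ be the Schur complement of the upper-left $n\times n$ block $a_{11}$. It is the largest matrix with $a\ge0\oplus a'$. Applying $\id_m\otimes\mE$ to this inequality shows that the Schur complement of $(\id_m\otimes\mE)(a)$ dominates $(\id_{m-1}\otimes\mE)(a')$. Hence, the determinant on the left is at least $\det\mE(a_{11})\cdot\det\big((\id_{m-1}\otimes\mE)(a')\big)$. The claim follows by induction on $m$, since $\det a=\det a_{11}\det a'$.
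\end{proof}

Now let $\mE$ be bistochastic and $\alpha=\omega$. By~\eqref{eq:joint}, the joint prior is uniform exactly when $T_Y$ is unitary, i.e., when the dilation is a factorization through a matrix algebra in the sense of~\cite{HaMu11}. Such a factorization need not exist. The next result determines how much entropy must be given up in the worst case.

\begin{theorem}
\label{thm:halfnat}
For a bistochastic channel $\mE$ on $\M_n$ with uniform prior, set
\[
h(\mE):=\inf_\sigma D(\sigma\|\omega)=\inf_\sigma\big[\log N+\tr(\sigma\log\sigma)\big],
\]
where $\sigma\in\M_N$ ranges over joint priors on matrix algebras of all sizes. Then $h(\mE)\le\frac12$, and the supremum of $h(\mE)$ over all $n$ and all such $\mE$ equals $\frac12$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\section{A summary of channels and their dilations}

We have characterized the morphisms of $\St$ that come from a joint prior. The criterion involves only the ranks of inputs and outputs. For channels on a matrix algebra, the determinantal quantity that governs operator scaling also gives the cost of the joint prior, to within an optimal additive constant. Table~\ref{tab:summary} collects the examples.

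\begin{table}[ht]
\centering
\begin{tabular}{l|ccc}
Morphisms in $\St$ & dilatable & finite composite & dilation on $B(\ell^2)$\\
\hline
Commutative domain or codomain & \cmark & \cmark & \cmark\\
Qubit to qubit & \cmark & \cmark & \cmark\\
Bistochastic on $\M_n$ & \cmark & \cmark & \cmark\\
Qutrit channel of Example~\ref{ex:qutrit} & \xmark & \cmark & \cmark\\
Leakage channel & \xmark & \xmark & \cmark
\end{tabular}
\caption{Three ways of building a channel from deterministic morphisms and their retrodictions. The middle column refers to finite composites inside $\St$.}
\label{tab:summary}
\end{table}

The first and third columns are settled for all morphisms by Theorem~\ref{thm:exist} and Proposition~\ref{prop:infinite}. We have shown that the middle class lies strictly between the other two, but we have not characterized it.

\begin{question}
Which morphisms in $\St$ are finite composites of dilatable morphisms? Is there a universal bound on the number of factors needed?
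\end{question}

\appendix

\section{Frames with large determinant}
\label{app:det}

This appendix establishes the upper bound in Theorem~\ref{thm:onenat}. We may assume $\kappa:=\kappa(\mE)<\infty$. For $d^2\ge r$, set $N:=nd$ and let $m_d$ be the maximum of $|\det T_Y|$ over normalized frames $Y\in\M_d^r$. By~\eqref{eq:cost}, it suffices to prove
\begin{equation}
\label{eq:goal}
\limsup_{d\to\infty}m_d^{2/N}\ge e^{-\kappa-1}.
\end{equation}
Following Gurvits' treatment of the quantum permanent~\cite{Gu04}, we consider a Gaussian second moment. Let $X_1,\dots,X_r\in\M_d$ have independent standard complex Gaussian entries, and set $T_X=\sum_kK_k\otimes X_k$. We estimate $\mathbf{E}|\det T_X|^2$ from both sides, with $n$ and $r$ fixed.

For the upper estimate, regard $X$ as a $d^2\times r$ matrix. Normalized frames are the isometries multiplied by $\sqrt d$. Since $\det T_X$ is homogeneous of degree $N$, Lemma~\ref{lem:max} gives $|\det T_X|\le m_d\,(\|X\|/\sqrt d)^N$. Every entry of $X^\dag X-d^21$ has second moment $d^2$, so $\mathbf{E}\|X\|\le(d^2+rd)^{1/2}$. Gaussian concentration for the $1$-Lipschitz function $\|X\|$ then gives
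\[
\big(\mathbf{E}\|X\|^{2N}\big)^{1/2N}\le\mathbf{E}\|X\|+O(\sqrt N)\le d\,(1+o(1)).
\]
Therefore,
\begin{equation}
\label{eq:upper}
\big(\mathbf{E}|\det T_X|^2\big)^{1/N}\le m_d^{2/N}\,d\,(1+o(1)).
\end{equation}

For the lower estimate, let $\zeta$ be a unit vector spanning the antisymmetric subspace of
\[
(\C^n\otimes\C^d)^{\otimes N}\cong(\C^n)^{\otimes N}\otimes(\C^d)^{\otimes N}.
\]
The multilinear form $(T_1,\dots,T_N)\mapsto\langle\zeta,(T_1\otimes\dots\otimes T_N)\zeta\rangle$ is symmetric, and its value at $(T,\dots,T)$ is $\det T$. Write $K_{\mathbf k}:=K_{k_1}\otimes\dots\otimes K_{k_N}$. Wick's formula gives
\[
\mathbf{E}|\det T_X|^2
=N!\sum_{\mathbf k}\sum_Z\big|\langle\zeta,(K_{\mathbf k}\otimes Z)\zeta\rangle\big|^2
=N!\sum_{\mathbf k}\tr\big(\varrho K_{\mathbf k}\varrho K_{\mathbf k}^\dag\big).
\]
Here, $Z$ runs over a Hilbert--Schmidt orthonormal basis of operators on $(\C^d)^{\otimes N}$, and $\varrho$ is the reduced state of $\zeta$ on $(\C^n)^{\otimes N}$. The second equality follows by taking the $Z$ to be matrix units in a Schmidt basis of $\zeta$.

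Let $P$ be the projection onto the $\mathrm{SL}_n$-invariant vectors in $(\C^n)^{\otimes N}$. Since $\zeta$ is fixed by $g^{\otimes N}\otimes1$ for $g\in\mathrm{SL}_n$, the state $\varrho$ is supported in the range of $P$. It also commutes with permutations of the tensor factors. By Schur--Weyl duality, these act irreducibly on the range of $P$, which corresponds to the rectangular Young diagram with $n$ rows. Hence $\varrho=P/\tr P$. Using $\tr P\le n^N$ and $N!\ge(N/e)^N$, we obtain
\begin{equation}
\label{eq:lower}
\big(\mathbf{E}|\det T_X|^2\big)^{1/N}\ge\frac d{en}\Big(\sum_{\mathbf k}\|PK_{\mathbf k}P\|_{\mathrm{HS}}^2\Big)^{1/N}.
\end{equation}

The growth of the last sum is given by a theorem of Franks and Walter~\cite[Theorem~1.1]{FrWa20}, which reads as follows. Let a connected complex reductive group $G$ act rationally on a finite-dimensional space $V$, with an inner product invariant under a maximal compact subgroup. Let $\Pi_N$ be the orthogonal projection onto the invariant vectors in $V^{\otimes N}$. Then, for every $v\in V$,
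\[
\limsup_{N\to\infty}\|\Pi_Nv^{\otimes N}\|^{1/N}=\inf_{g\in G}\|g\cdot v\|.
\]

We apply this to $v=(K_1,\dots,K_r)\in\M_n^r$, with $(g,h)\in\mathrm{SL}_n\times\mathrm{SL}_n$ acting by $K_k\mapsto gK_kh^{-1}$. The projection $\Pi_N$ vanishes unless $n$ divides $N$. For $N=nd$, averaging over $\mathrm{SU}_n\times\mathrm{SU}_n$ shows that $\|\Pi_Nv^{\otimes N}\|^2$ is the sum in~\eqref{eq:lower}. By the arithmetic--geometric mean inequality,
\[
\inf_{g,h}\|(g,h)\cdot v\|^2
=\inf_{\substack{a,b>0\\ \det a=\det b=1}}\tr\big(b\,\mE(a)\big)
=n\capa(\mE)^{1/n}=ne^{-\kappa}.
\]
Together with~\eqref{eq:upper} and~\eqref{eq:lower}, this proves~\eqref{eq:goal}.

\section{The constants $1$ and $\frac12$ are optimal}
\label{app:sharp}

This appendix completes the proof of Theorem~\ref{thm:onenat} and proves Theorem~\ref{thm:halfnat}. We use the following standard facts from free probability and random matrix theory~\cite{MiSp17,BaSi10}.

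Let $c_1,\dots,c_r$ be free circular elements of variance one for a trace $\varphi$. The distribution of $c_1^\dag c_1$ is the Marchenko--Pastur law $\mu$ on $[0,4]$, for which
\[
\int x\,d\mu=1,\qquad\int\log x\,d\mu=-1,\qquad\int x\log x\,d\mu=\tfrac12.
\]
Let $G_1,\dots,G_r\in\M_m$ be independent Ginibre matrices with entries of variance $1/m$. Almost surely as $m\to\infty$, their joint $*$-moments converge to those of the $c_k$, each $\|G_k\|$ tends to $2$, and the norms of $\sum_kG_k^\dag G_k$ and $\sum_kG_kG_k^\dag$ tend to $(\sqrt r+1)^2$.

For an element $Z$ of a tracial algebra and $s>0$, let $V_s(Z)$ be the normalized trace of $\log(1+sZ^\dag Z)$. Set $v(s):=V_s(c_1)=\int\log(1+sx)\,d\mu$.

\begin{lemma}
\label{lem:free}
Let $A_1,\dots,A_r\in\M_m$ satisfy $\sum_k\tau(A_k^\dag A_k)\le1$, and set $Z:=\sum_kA_k\otimes c_k$. Then $V_s(Z)\le v(s)$ for all $s>0$. If $\sum_kA_k^\dag A_k=\sum_kA_kA_k^\dag=1$, then equality holds for all $s$, so that $Z^\dag Z$ has distribution $\mu$.
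\end{lemma}

The equality case is known~\cite{NSS02}, and the functional $F_s$ below is modeled on the deterministic equivalents of~\cite{HLN07}.

\begin{proof}
Set $\eta(a):=\sum_kA_kaA_k^\dag$ and
\[
a_s:=(\id\otimes\varphi)\big[(1+sZ^\dag Z)^{-1}\big],\qquad b_s:=(\id\otimes\varphi)\big[(1+sZZ^\dag)^{-1}\big].
\]
The operator $\left[\begin{smallmatrix}0&Z\\Z^\dag&0\end{smallmatrix}\right]$ is a matrix-valued semicircular element whose covariance $\widehat\eta$ sends $\mathrm{diag}(b,a)$ to $\mathrm{diag}(\eta(a),\eta^*(b))$. Its matrix-valued Cauchy transform satisfies $G(z)^{-1}=z-\widehat\eta(G(z))$~\cite[Chapter~9]{MiSp17}. At $z=i/\sqrt s$ one has $G(z)=-i\sqrt s\,\mathrm{diag}(b_s,a_s)$, so
\[
a_s^{-1}=1+s\,\eta^*(b_s)\qquad\text{and}\qquad b_s^{-1}=1+s\,\eta(a_s).
\]
These equations say that $(a_s,b_s)$ is a stationary point of
\[
F_s(a,b):=\tau(a-1-\log a)+\tau(b-1-\log b)+s\,\tau\big(b\,\eta(a)\big),\qquad a,b>0.
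\]
Consequently,
\[
\frac{d}{ds}F_s(a_s,b_s)=\tau\big(b_s\eta(a_s)\big)=\frac{1-\tau(a_s)}s=\frac d{ds}V_s(Z).
\]
Both functions tend to $0$ as $s\to0$, so $V_s(Z)=F_s(a_s,b_s)$.

Any two positive definite pairs are joined by a curve $t\mapsto(a^{1/2}e^{tx}a^{1/2},\,b^{1/2}e^{ty}b^{1/2})$ with $x$ and $y$ self-adjoint. Along such a curve, the logarithmic terms of $F_s$ are affine in $t$. The other non-constant terms are sums of exponentials with non-negative coefficients. Thus $F_s$ is convex along the curve, and every stationary point is a global minimum. Taking $\lambda>0$ with $\lambda^{-1}=1+s\lambda$, we get
\[
V_s(Z)\le F_s(\lambda1,\lambda1)\le2(\lambda-1-\log\lambda)+s\lambda^2.
\]
If $\eta(1)=\eta^*(1)=1$, then $(\lambda1,\lambda1)$ is stationary and both inequalities are equalities. The case $Z=c_1$ identifies the right-hand side with $v(s)$.
\end{proof}

We next construct channels for which this bound holds approximately for \emph{every} frame. The bound must be uniform, because a frame may depend on the channel and may be arbitrarily large.

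\begin{proposition}
\label{prop:hard}
For each integer $r\ge1$, there is a bistochastic channel $\mE_r$ on a matrix algebra such that every normalized frame $Y$ for $\mE_r$, of any size, satisfies
\[
V_s(T_Y)\le v(s)+r^{-1}+3\sqrt s\,r^{-1/4}\qquad\text{for }0<s\le r.
\]
\end{proposition}

\begin{proof}
Fix a sequence of Ginibre samples $G_1,\dots,G_r\in\M_n$ with the limits recalled above, and set $K_k:=G_k/(\sqrt r+2)$. For large $n$, the matrices
\[
P:=1-\sum_{k\le r}K_k^\dag K_k\qquad\text{and}\qquad Q:=1-\sum_{k\le r}K_kK_k^\dag
\]
are positive definite. Their common normalized trace tends to $1-r/(\sqrt r+2)^2$, so it is eventually at most $4/\sqrt r$. For large $n$, we also have
\begin{equation}
\label{eq:uniform}
\Big|V_s\Big(\sum_{k\le r}K_k\otimes B_k\Big)-V_s\Big(\frac1{\sqrt r+2}\sum_{k\le r}c_k\otimes B_k\Big)\Big|\le\frac1r
\end{equation}
for all $s\le r$, all $d$, and all $B_k\in\M_d$ with $\|B_k\|\le r$. Indeed, both operators have norm at most $3r^2$. On $[0,9r^4]$, every function $\log(1+sx)$ with $s\le r$ is within $1/(3r)$ of one of finitely many polynomials. For each of these polynomials, the difference of traces is a fixed finite linear combination of terms, each of which is a difference of $*$-moments of the $G_k$ and the $c_k$ multiplied by a $*$-moment of the $B_k$. The first factors tend to zero, and the second are bounded independently of $d$.

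Fix $n$ large enough for all of the above, and define the bistochastic channel
\[
\mE_r(a):=\sum_{k\le r}K_kaK_k^\dag+\frac{\tr(Pa)}{\tr Q}\,Q.
\]
Let $K_l$, for $l>r$, be Kraus operators of the last term, so that $\sum_{l>r}K_l^\dag K_l=P$.

Let $T=T_Y$ for a normalized frame $Y$. The full family $(K_l)$ is obtained from a linearly independent Kraus family by an isometry. Hence $T=\sum_lK_l\otimes B_l$, where the Gram matrix $\big(\tau(B_l^\dag B_m)\big)_{l,m}$ is a projection. In terms of normalized Schatten norms, every set $I$ of indices therefore satisfies
\[
\Big\|\sum_{l\in I}K_l\otimes B_l\Big\|_2^2
=\sum_{l,m\in I}\tau(K_l^\dag K_m)\,\tau(B_l^\dag B_m)
\le\sum_{l\in I}\tau(K_l^\dag K_l).
\]
Thus $T':=\sum_{k\le r}K_k\otimes B_k$ satisfies $\|T'\|_2\le1$ and $\|T-T'\|_1\le\|T-T'\|_2\le2r^{-1/4}$.

Let $\Pi$ be the spectral projection of $\sum_{k\le r}B_k^\dag B_k$ for the interval $[0,r^2]$. Then $\|B_k\Pi\|\le r$ for $k\le r$, and Markov's inequality gives $\tau(1-\Pi)\le1/r$. Set $T'':=T'(1\otimes\Pi)$. By the Cauchy--Schwarz inequality, $\|T'-T''\|_1\le r^{-1/2}$.

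The function $t\mapsto\log(1+st^2)$ is $\sqrt s$-Lipschitz. By Mirsky's inequality for singular values~\cite{Bh97},
\[
|V_s(T)-V_s(T'')|\le\sqrt s\,\|T-T''\|_1\le3\sqrt s\,r^{-1/4}.
\]
Finally,~\eqref{eq:uniform} and Lemma~\ref{lem:free}, applied with $A_k=B_k\Pi/(\sqrt r+2)$, give $V_s(T'')\le v(s)+1/r$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:onenat}]
For invertible $T$, one has $\tau(\log T^\dag T)\le V_s(T)-\log s$. By~\eqref{eq:cost} and Proposition~\ref{prop:hard},
\[
\liminf_{r\to\infty}C(\mE_r)\ge\log s-v(s)=-\int\log(s^{-1}+x)\,d\mu
\]
for every $s>0$. The right-hand side tends to $1$ as $s\to\infty$. Since $C(\mE_r)\le1$ by Appendix~\ref{app:det}, it follows that $C(\mE_r)\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:halfnat}]
For $\alpha=\omega$ and $T=T_Y$, equation~\eqref{eq:joint} gives $\tau(T^\dag T)=1$ and $D(\sigma\|\omega)=\tau(T^\dag T\log T^\dag T)$.

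For the upper bound, let $K_1,\dots,K_r$ be linearly independent Kraus operators of $\mE$, and take Ginibre samples $G_1,\dots,G_r\in\M_d$ as above. Their Gram matrix for $\tau$ tends to the identity as $d\to\infty$. Hence, Gram--Schmidt turns them into a normalized frame while changing them by $o(1)$ in norm. For $d\ge n$, Corollary~\ref{cor:exist} shows that $\det T_Y$ does not vanish identically on the normalized frames. These form a connected real-analytic manifold, so an arbitrarily small further perturbation makes $T_Y$ invertible. The resulting operators $T_Y$ are uniformly bounded and converge in $*$-moments to $\sum_kK_k\otimes c_k$. By the equality case of Lemma~\ref{lem:free}, the spectral distribution of $T_Y^\dag T_Y$ tends to $\mu$. Thus $h(\mE)\le\int x\log x\,d\mu=\frac12$.

For optimality, we use the identity
\[
x\log x-x+1=\int_0^\infty\left[\frac{s(x-1)}{1+s}-\log\frac{1+sx}{1+s}\right]\frac{ds}{s^2}.
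\]
It holds because both sides vanish at $x=1$ and have derivative $\log x$. The integrand is non-negative, since $\log y\le y-1$. Hence, whenever $\tau(T^\dag T)=1$,
\[
\tau(T^\dag T\log T^\dag T)=\int_0^\infty\big[\log(1+s)-V_s(T)\big]\frac{ds}{s^2},
\]
again with a non-negative integrand. For each $r$, choose a dilation of $\mE_r$ whose value is within $1/r$ of $h(\mE_r)$. Fatou's lemma and Proposition~\ref{prop:hard} give
\[
\liminf_{r\to\infty}h(\mE_r)\ge\int_0^\infty\big[\log(1+s)-v(s)\big]\frac{ds}{s^2}=\int x\log x\,d\mu=\frac12.\qedhere
\]
\end{proof}

\end{document}
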